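\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\matr}[1]{\mathbf{#1}}
\newcommand{\A}{\matr{A}}
\newcommand{\R}{\matr{R}}
\newcommand{\T}{\matr{T}}
\newcommand{\M}{\matr{M}}
\newcommand{\one}{\matr{1}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of the Asymptotic Theorem\\ for Degree-Weighted Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cheng, Han, Tong, Wu, and Xing that
influences and convergence speed under degree-weighted DeGroot learning are
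close to those of the expected network. The proof uses only Hoeffding's
inequality and the min--max formula for eigenvalues. For undirected networks
with independent links and comparable expected degrees, it gives the original
rate and failure probability, with an explicit constant and no spectral gap
assumption. Speed is measured by the modulus of the second eigenvalue. We show
that the sign of this eigenvalue can be unstable, and that the bound holds
with signs away from ties. (JEL D83, D85)
\end{abstract}

\section{Introduction}

In the DeGroot model, two objects summarize how a society learns: the vector
of influences, which determines the consensus, and the second-largest
eigenvalue modulus, which determines how quickly it is reached. When the
network is random, one would like to compute both from the expected network.
\citet{CHTWX}, henceforth CHTWX, justify this shortcut for agents who weight
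each neighbor by a power $d^\alpha$ of the neighbor's degree. Their Theorem~1
shows that, in sufficiently dense stochastic block models with comparable
degrees and a spectral gap, both errors are at most a constant times
$\sqrt{n\log n}$ divided by the smallest expected degree, each with
probability at least $1-16/n^2$.

The obstacle is the total weight $\sum_j A_{ij}d_j^\alpha$ that agent $i$
places on her neighbors. Its terms are dependent and nonlinear in the links,
and CHTWX separate them by a leave-one-out argument. This paper proves the
theorem without doing so. The terms are nonnegative. Hence, if every degree is
close to its expected value \emph{in ratio}, we may replace all degrees by
their expected values and change the sum only by a factor close to one,
whatever the dependence. What remains is a sum of independent variables.

\paragraph{Influences} An agent's influence is proportional to her own weight
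times the total weight of her neighbors. The ratio bounds therefore pass
directly to each influence. No eigenvector perturbation theorem is needed, and
so no spectral gap.

\paragraph{Convergence Speed} The eigenvalues of the learning matrix are the
min--max values of a quotient of two quadratic forms. The numerator does not
involve the weights, and the same ratio bounds control the denominator. One
identity then compares all eigenvalues.

\medskip
Table~\ref{tab} lists what changes. The entire proof, including the
concentration bounds, is Appendix~\ref{app:main}. Sections~\ref{sec:app}
and~\ref{sec:sign} contain complements on which it does not depend.

\begin{table}[ht]
\centering
\caption{The Two Proofs.}\label{tab}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline\hline
Step & CHTWX & This paper\\ \hline
Weights & estimates on derivatives & a power of a ratio\\
Sums of weights & leave-one-out and conditioning & nonnegativity of the terms\\
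Influences & Davis--Kahan and a spectral gap & the formula for influences\\
Eigenvalues & Weyl and a three-term expansion & one identity and min--max\\ \hline
\end{tabular}

\begin{minipage}{0.9\textwidth}
\smallskip\footnotesize
\textit{Notes:} The proof in CHTWX rests on four auxiliary results that are
established in a separate online appendix. We assume none of them.
\end{minipage}
\end{table}

\subsection*{Literature Review}

The learning rule goes back to \citet{DeGroot}. For equal weights,
\citet{GJ} compared convergence speeds in realized and expected networks, and
\citet{Oliveira} proved concentration of the normalized Laplacian for general
independent links. Oliveira compared degrees in ratio and used the fact that
the normalized adjacency matrix has norm at most one. We use both devices.

The closest work is CHTWX, which contains the theorem and the only earlier
proof of it that we know. The symmetrization in Proposition~\ref{prop:det} is
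the one they use. The formula for influences appears there and, as the
stationary law of a degree-biased random walk, in \citet{GL}.

Degree weighting also arises in data analysis, in the diffusion maps of
\citet{CL}. Replacing empirical degrees by deterministic ones inside a
nonnegative sum is a familiar step in that literature; see
\citet[Section~6]{CW}, who treat kernel graphs on sampled points with
$\alpha=-1$ and also argue by min--max. \citet{PH} prove central limit
theorems for spectral embeddings of random graphs rescaled by powers of the
degrees, without the further normalization that makes a learning matrix
stochastic.

Finally, our eigenvalue comparison is an instance of the perturbation theory
of definite matrix pairs \citep{Stewart,Nakatsukasa}, and our norm bound is a
crude form of the usual net argument \citep[Section~4.4]{Vershynin}. None of
these tools is new. Our contribution is to show that they suffice for the
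theorem.

\section{Model: Random Networks and Degree Weights}

We write $\one$ for the all-ones vector and $\|\cdot\|$ for the operator norm
of a matrix.

\paragraph{Degree-Weighted Updating} Fix $\alpha\in\mathbb{R}$ and $n\ge2$.
Let $\M$ be a symmetric nonnegative $n\times n$ matrix whose degrees
$d_i(\M)=\sum_jM_{ij}$ are positive. Its weights, learning matrix, and
influences are
\begin{equation}\label{eq:def}
w_i=d_i(\M)^\alpha,\qquad
T_{ij}=\frac{M_{ij}w_j}{(\M\matr{w})_i},\qquad
s_i=\frac{w_i(\M\matr{w})_i}{\sum_jw_j(\M\matr{w})_j}.
\end{equation}
Beliefs evolve as $\matr{b}(t)=\T^t\matr{b}_0$. By
Proposition~\ref{prop:det} below, the eigenvalues of $\T$ are real. We list
them as $1=\mu_1\ge\mu_2\ge\dots\ge\mu_n\ge-1$ and let $\lambda_2$ be one of
largest modulus among $\mu_2,\dots,\mu_n$, with ties broken by any fixed rule.
Convergence speed is measured by
\begin{equation}\label{eq:slem}
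|\lambda_2|=\max\{\mu_2,-\mu_n\}.
\end{equation}

\paragraph{Random Networks} Let $\R$ be a symmetric matrix with entries in
$[0,1]$ and positive degrees. The realized network $\A$ is a symmetric
zero--one matrix whose entries $A_{ij}$, $i<j$, are independent with means
$R_{ij}$. Its diagonal is unrestricted, so self-links may be allowed or
excluded. The stochastic block model is the case $R_{ij}=p_{k_ik_j}$, where
$k_i$ is the group of agent $i$.

Unstarred symbols $d_i,\matr{w},\T,\matr{s},\mu_k$ refer to $\M=\A$, and
starred symbols to $\M=\R$.\footnote{So that $\T$ is always defined, an
isolated agent receives a self-link before \eqref{eq:def} is applied. This
convention matters only in cases where our error bounds exceed $2$.} Put
\[
\tau_n=\frac{\min_id_i^*}{n},\qquad
\eps_n=\frac{\sqrt{\log n}}{\tau_n\sqrt n}.
\]
CHTWX work under the following three assumptions. Our bounds need only the
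second.

\begin{assumption}[Density]\label{ass:1}
$\eps_n\to0$.
\end{assumption}
\begin{assumption}[Comparable degrees]\label{ass:2}
$\max_{i,j}R_{ij}\le K\tau_n$ for a constant $K\ge1$ independent of $n$.
\end{assumption}
\begin{assumption}[Spectral gap]\label{ass:3}
$\limsup_n|\lambda_2(\T^*)|<1$.
\end{assumption}

\section{General Results}\label{sec:result}

We first record standard facts about a fixed network in the form that we use.

\begin{proposition}[Deterministic Networks]\label{prop:det}
For $\M$ as in \eqref{eq:def} and $\matr{x}\ne0$, let
\[
c_i=\frac{(\M\matr{w})_i}{w_i},\qquad
\rho(\matr{x})=\frac{\matr{x}^\top\M\matr{x}}{\sum_ic_ix_i^2}.
\]
The eigenvalues of $\T$ are real, $|\rho(\matr{x})|\le1$, and
\begin{equation}\label{eq:minmax}
\mu_k=\max_{\dim V=k}\ \min_{\matr{x}\in V\setminus\{0\}}\rho(\matr{x}),
\end{equation}
where $V$ ranges over subspaces of $\mathbb{R}^n$. If $|\lambda_2|<1$, all
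beliefs converge to $\matr{s}^\top\matr{b}_0$.
\end{proposition}

We can now state the theorem.

\begin{theorem}\label{thm}
Suppose Assumption~\ref{ass:2} holds. Let $\alpha\in\mathbb{R}$ and
$\tilde C=32(1+2|\alpha|)K^{|\alpha|}$. For every $n\ge2$, both of the
following hold with probability at least $1-16/n^2$.
\begin{enumerate}
\item \textbf{Influences.}
$\|\matr{s}-\matr{s}^*\|_2\le\|\matr{s}-\matr{s}^*\|_1<\tilde C\eps_n$.
If $\tilde C\eps_n\le2$, then also $|s_i/s_i^*-1|<\tilde C\eps_n$ for every
agent $i$.
\item \textbf{Convergence speed.} $|\mu_k-\mu_k^*|<\tilde C\eps_n$ for every
$k$. In particular,
\[
\bigl|\,|\lambda_2(\T)|-|\lambda_2(\T^*)|\,\bigr|<\tilde C\eps_n.
\]
\end{enumerate}
\end{theorem}

\paragraph{Sketch of Proof} Let $\matr{v}$ be the deterministic vector
$\matr{w}^*$, scaled to have largest entry one. Hoeffding's inequality bounds
the entries of $(\A-\R)\one$ and $(\A-\R)\matr{v}$, and the norm $\|\A-\R\|$,
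by $4\sqrt{n\log n}$. The rest is deterministic. The first bound makes each
$w_j/w_j^*$ close to one. Then, in ratio,
\[
(\A\matr{w})_i\approx(\A\matr{w}^*)_i\approx(\R\matr{w}^*)_i,
\]
first by nonnegativity and then by the second bound. Substituting in
\eqref{eq:def} gives part~1. Substituting in \eqref{eq:minmax} and using the
third bound gives part~2. Appendix~\ref{app:main} has the details.

\begin{remark}
Theorem~\ref{thm} gives Theorem~1 of CHTWX with the same rate and probability.
They display part~2 as a bound on $|\lambda_2(\T)-\lambda_2(\T^*)|$. Our
statement covers this whether their symbol is read as the second-largest
modulus or as the second-largest eigenvalue. Section~\ref{sec:sign} treats the
remaining reading, in which eigenvalues are ranked by modulus but keep their
signs; under that reading the bound is false without a further condition.
\end{remark}

\begin{remark}
Assumption~\ref{ass:1} makes the error vanish. Adding Assumption~\ref{ass:3}
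gives $|\lambda_2(\T)|<1$ on the event of the theorem for all large $n$, so
that the realized society reaches the consensus $\matr{s}^\top\matr{b}_0$.
\end{remark}

\section{Applications}\label{sec:app}

The argument extends in two directions. Proofs are in
Appendix~\ref{app:rest}.

\subsection{General Weighting Functions}

The appendix of CHTWX allows weights $\phi(d)$ in place of $d^\alpha$. For our
proof it is enough that $\phi$ have bounded elasticity.\footnote{This is the
first condition in their Property~3, read with an absolute value; without one,
it says nothing about decreasing $\phi$.} Monotonicity and second derivatives
play no role.

\begin{proposition}[Bounded Elasticity]\label{prop:phi}
Let $\phi:(0,\infty)\to(0,\infty)$ be differentiable, with
$|d\,\phi'(d)/\phi(d)|\le a$ for all $d\ge d_0$, where $d_0>0$. Under
Assumption~\ref{ass:2}, Theorem~\ref{thm} holds for the weights
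$w_i=\phi(d_i)$ with $\tilde C=\max\{32(1+2a)K^a,\,4d_0\}$.
\end{proposition}

\subsection{Sparser Networks}

Assumption~\ref{ass:1} asks for expected degrees much larger than
$\sqrt{n\log n}$. With Bernstein's inequality in place of Hoeffding's, degrees
much larger than $\log n$ suffice.

\begin{proposition}[Sparser Networks]\label{prop:sparse}
Under Assumption~\ref{ass:2}, Theorem~\ref{thm} holds with $\tilde C\eps_n$
replaced throughout by
$40(1+2|\alpha|)K^{|\alpha|+1/2}\sqrt{(\log n)/(n\tau_n)}$.
\end{proposition}

\section{Discussion on the Sign of $\lambda_2$}\label{sec:sign}

Convergence speed depends only on $|\lambda_2|$. The signed quantity is
discontinuous: it jumps from $\mu_2$ to $\mu_n$ when $\mu_2+\mu_n$ changes
sign. Such near-ties are the only obstruction to a signed bound.

\begin{proposition}[Signed Eigenvalue]\label{prop:sign}
Fix $\alpha\in\mathbb{R}$.
\begin{enumerate}
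\item Suppose that Assumption~\ref{ass:2} holds and
$|\mu_2^*+\mu_n^*|\ge\kappa|\lambda_2(\T^*)|$ for some $\kappa>0$. On the
event of Theorem~\ref{thm},
$|\lambda_2(\T)-\lambda_2(\T^*)|<(1+4/\kappa)\tilde C\eps_n$.
\item There are four-group block models, for $n=4,8,12,\dots$, that satisfy
Assumptions~\ref{ass:1}--\ref{ass:3} and have
$\p\{|\lambda_2(\T)-\lambda_2(\T^*)|\ge1/4\}\ge1/2-1/n$.
\end{enumerate}
\end{proposition}

Part~1 applies with $\kappa=1$ whenever $\mu_2^*$ and $\mu_n^*$ do not have
opposite signs. This covers the two-type model of CHTWX, whose matrix of
linking probabilities is $(p-q)\matr{I}+q\one\one^\top$. That matrix has no
negative eigenvalue if $p>q$ and only one positive eigenvalue if $p<q$. By
Sylvester's law of inertia, the same is true of $\R$ and hence of $\T^*$.

\section{Concluding Remarks}

Compared with equal weighting, degree weighting calls for one additional
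probabilistic estimate: a bound on row sums taken with the deterministic
weights $\matr{w}^*$. Nonnegativity takes care of the nonlinearity. The proof
does rely on undirected links, for both the influence formula and the min--max
formula, and it gives no result for directed networks.

\appendix
\numberwithin{equation}{section}

\section{Proofs of Results in Section~\ref{sec:result}}\label{app:main}

\subsection{Proof Preliminaries}

We use two classical results.

\paragraph{Hoeffding's Inequality} If $X_1,\dots,X_N$ are independent with
mean zero and $X_k$ lies in an interval of length $b_k$, then
$\p\{|\sum_kX_k|>u\}\le2\exp(-2u^2/\sum_kb_k^2)$ for $u>0$
\citep[Theorem~2]{Hoeffding}.

\paragraph{Min--Max Formula} The $k$th largest eigenvalue of a real symmetric
matrix $\matr{S}$ is
$\max_{\dim V=k}\min_{\matr{z}\in V\setminus\{0\}}
\matr{z}^\top\matr{S}\matr{z}/\matr{z}^\top\matr{z}$
\citep[Theorem~4.2.6]{HJ}.

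\subsection{Proof of Proposition~\ref{prop:det}}

With $\matr{W}=\diag(w_i)$ and $\matr{C}=\diag(c_i)$, we have
$\T=\matr{W}^{-1}\matr{C}^{-1}\M\matr{W}$. Thus $\T$ is similar to the
symmetric matrix $\matr{S}=\matr{C}^{-1/2}\M\matr{C}^{-1/2}$. Its eigenvalues
are real, and they lie in $[-1,1]$ because $\T$ is stochastic. For
$\matr{z}=\matr{C}^{1/2}\matr{x}$ we have
$\rho(\matr{x})=\matr{z}^\top\matr{S}\matr{z}/\matr{z}^\top\matr{z}$, which
gives \eqref{eq:minmax} and $|\rho|\le1$. Finally, $s_iT_{ij}$ is proportional
to $w_iM_{ij}w_j$, which is symmetric in $i,j$, so
$\matr{s}^\top\T=\matr{s}^\top$. Since $\T$ is diagonalizable,
$|\lambda_2|<1$ implies $\T^t\to\one\matr{s}^\top$. \qed

\subsection{Proof of Theorem~\ref{thm}}

Let $\matr{v}=\matr{w}^*/\max_jw_j^*$. For $\delta>0$, consider the event
\begin{equation}\label{eq:good}
\|(\A-\R)\one\|_\infty\le\delta,\qquad
\|(\A-\R)\matr{v}\|_\infty\le\delta,\qquad
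\|\A-\R\|\le\delta.
\end{equation}

\begin{lemma}[Concentration]\label{lem:conc}
For $n\ge5$ and $\delta=4\sqrt{n\log n}$, the event \eqref{eq:good} has
probability at least $1-16/n^2$.
\end{lemma}

\begin{proof}
Let $\matr{E}$ be $\A-\R$ with its diagonal set to zero, and let
$u=\sqrt{2n\log n}$. Since $\matr{v}\in[0,1]^n$ is deterministic, Hoeffding's
inequality shows that each of the $2n$ entries of $\matr{E}\one$ and
$\matr{E}\matr{v}$ exceeds $u$ in modulus with probability at most $2n^{-4}$.

Let $Y$ be the set of vectors in the Euclidean unit ball whose coordinates are
multiples of $1/n$, so that $|Y|\le(3n)^n$. For $\matr{y}\in Y$, the sum
$\matr{y}^\top\matr{E}\matr{y}=\sum_{i<j}2y_iy_jE_{ij}$ has
$\sum_{i<j}(2y_iy_j)^2\le2$. It therefore exceeds $u$ in modulus with
probability at most $2n^{-2n}$. Hence all the sums considered are at most $u$
in modulus, except with probability at most $4n^{-3}+2(3/n)^n\le16/n^2$.

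Given a unit vector $\matr{x}$, round its coordinates toward zero to obtain
$\matr{y}\in Y$ with $\|\matr{x}-\matr{y}\|_2\le n^{-1/2}$. As $|E_{ij}|\le1$,
we have $\|\matr{E}\|\le n$, and so
\[
|\matr{x}^\top\matr{E}\matr{x}-\matr{y}^\top\matr{E}\matr{y}|
=|(\matr{x}-\matr{y})^\top\matr{E}(\matr{x}+\matr{y})|\le2\sqrt n.
\]
Since $\matr{E}$ is symmetric, $\|\matr{E}\|\le u+2\sqrt n$. Restoring the
diagonal adds at most $1$ to each quantity in \eqref{eq:good}, and
$u+2\sqrt n+1\le4\sqrt{n\log n}$ for $n\ge5$.
\end{proof}

\begin{lemma}[Comparison]\label{lem:comp}
Suppose Assumption~\ref{ass:2} and \eqref{eq:good} hold, and set
\[
\eta=\frac{K^{|\alpha|}\delta}{n\tau_n},\qquad \gamma=(2+4|\alpha|)\eta.
\]
Then $\|\matr{s}-\matr{s}^*\|_1<4\gamma$ and $|\mu_k-\mu_k^*|<4\gamma$ for all
$k$. If $4\gamma\le2$, then also $|s_i/s_i^*-1|<4\gamma$ for all $i$.
\end{lemma}

\begin{proof}
The first two errors never exceed $2$, so we may assume $\gamma\le1/2$, and
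hence $\eta\le1/4$. We write $e^{\pm x}$ for the interval $[e^{-x},e^x]$. For
$0<x\le1$, its points lie at distance less than $2x$ from $1$.

\emph{Ratios.} The degrees $d_j^*$ lie in $[n\tau_n,Kn\tau_n]$, so
$K^{-|\alpha|}\le v_j\le1$. Since $d_i^*=(\R\one)_i$ and
$c_i^*=(\R\matr{v})_i/v_i$,
\begin{equation}\label{eq:lower}
\min\{d_i^*,c_i^*\}\ge(\R\matr{v})_i\ge K^{-|\alpha|}n\tau_n=\delta/\eta.
\end{equation}
By \eqref{eq:good}, the ratios $(\A\one)_i/(\R\one)_i$ and
$(\A\matr{v})_i/(\R\matr{v})_i$ lie in $[1-\eta,1+\eta]\subset e^{\pm2\eta}$.
In particular, no agent is isolated, and
$w_j/w_j^*=(d_j/d_j^*)^\alpha\in e^{\pm2|\alpha|\eta}$ for all $j$. Now
\begin{equation}\label{eq:key}
\frac{(\A\matr{w})_i}{(\R\matr{w}^*)_i}
=\frac{\sum_jA_{ij}w_j}{\sum_jA_{ij}w_j^*}\cdot
\frac{(\A\matr{v})_i}{(\R\matr{v})_i}
\in e^{\pm(2|\alpha|+2)\eta},
\end{equation}
because the first factor is a weighted average of the ratios $w_j/w_j^*$.

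\emph{Influences.} Multiplying \eqref{eq:key} by $w_i/w_i^*$ shows that the
numerators of $s_i$ and $s_i^*$ in \eqref{eq:def} have ratio in
$e^{\pm\gamma}$. So do the denominators, which are their sums over $i$. Hence
$s_i/s_i^*\in e^{\pm2\gamma}$ and $|s_i-s_i^*|<4\gamma s_i^*$. Summing over
$i$ gives $\|\matr{s}-\matr{s}^*\|_1<4\gamma$.

\emph{Eigenvalues.} Dividing \eqref{eq:key} by $w_i/w_i^*$ gives
$c_i/c_i^*\in e^{\pm\gamma}$. For every $\matr{x}\ne0$,
\[
\rho(\matr{x})-\rho^*(\matr{x})
=\frac{\matr{x}^\top(\A-\R)\matr{x}}{\sum_ic_i^*x_i^2}
+\rho(\matr{x})\left(1-\frac{\sum_ic_ix_i^2}{\sum_ic_i^*x_i^2}\right).
\]
The first term has modulus at most $\eta$, by \eqref{eq:good} and
\eqref{eq:lower}. The second has modulus at most $2\gamma$, since
$|\rho|\le1$. By \eqref{eq:minmax},
$|\mu_k-\mu_k^*|\le\eta+2\gamma<4\gamma$.
\end{proof}

Theorem~\ref{thm} is vacuous for $n\le4$. For $n\ge5$, apply the two lemmas
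with $\delta=4\sqrt{n\log n}$, for which $4\gamma=\tilde C\eps_n$. The bound
on $|\lambda_2|$ follows from \eqref{eq:slem}. \qed

\section{Proofs of Results in Sections~\ref{sec:app} and~\ref{sec:sign}}
\label{app:rest}

\paragraph{Proof of Proposition~\ref{prop:phi}}
If $n\tau_n<2d_0$, then $\tilde C\eps_n>2$ and there is nothing to prove.
Suppose $n\tau_n\ge2d_0$. The form of the weights entered
Appendix~\ref{app:main} only in the bounds on $v_j$ and $w_j/w_j^*$ in
Lemma~\ref{lem:comp}. All degrees there are at least $3n\tau_n/4\ge d_0$. For
$x,y\ge d_0$, the mean value theorem gives
$|\log\phi(x)-\log\phi(y)|\le a|\log x-\log y|$. Both bounds therefore hold
with $a$ in place of $|\alpha|$. \qed

\paragraph{Proof of Proposition~\ref{prop:sparse}}
We bound $\A-\R$ as \citet{Oliveira} does, using the following form of
Bernstein's inequality \citep[Theorem~1.4]{Tropp}. If $\matr{X}_k$ are
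independent symmetric $N\times N$ matrices with mean zero,
$\|\matr{X}_k\|\le1$, and $\|\sum_k\E\matr{X}_k^2\|\le\Delta$, then
\[
\p\Bigl\{\Bigl\|\sum_k\matr{X}_k\Bigr\|\ge u\Bigr\}
\le2N\exp\Bigl(-\frac{u^2}{2\Delta+2u/3}\Bigr).
\]
Take $\Delta=Kn\tau_n$. If $\Delta<16\log n$, the claimed bound exceeds $2$.
Otherwise $u=4\sqrt{\Delta\log n}$ is at most $\Delta$, and the exponential is
at most $n^{-6}$. With $\matr{E}$ as in Lemma~\ref{lem:conc}, apply the
inequality with $N=1$ to the entries of $\matr{E}\one$ and
$\matr{E}\matr{v}$, whose variances are at most $\max_id_i^*\le\Delta$. Apply
it with $N=n$ to
$\matr{E}=\sum_{i<j}E_{ij}(\matr{e}_i\matr{e}_j^\top+\matr{e}_j\matr{e}_i^\top)$,
where $\matr{e}_i$ are the coordinate vectors; here $\sum_k\E\matr{X}_k^2$ is
diagonal with entries $\sum_j\E E_{ij}^2\le\Delta$. Thus \eqref{eq:good} holds
with $\delta=5\sqrt{\Delta\log n}\ge u+1$, except with probability at most
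$6n^{-5}$. Lemma~\ref{lem:comp} gives the result. \qed

\paragraph{Proof of Proposition~\ref{prop:sign}}
For part~1, let $r=\tilde C\eps_n$. We have $\lambda_2=\mu_2$ when
$\mu_2+\mu_n>0$, and $\lambda_2=\mu_n$ when $\mu_2+\mu_n<0$. If
$|\mu_2^*+\mu_n^*|\ge2r$, this sum has the same sign for $\T$ and $\T^*$, so
the error is less than $r$. Otherwise $|\lambda_2(\T^*)|<2r/\kappa$, and the
error is at most $|\lambda_2(\T)|+|\lambda_2(\T^*)|<r+4r/\kappa$.

For part~2, we use Le Cam's two-point method. Label four equal groups by pairs
in $\{\pm1\}^2$, and let $(f_i,g_i)$ be the label of agent $i$. For
$\theta=\pm n^{-3}$, put
\[
R_{ij}=\tfrac12+(\tfrac18+\theta)f_if_j-\tfrac18g_ig_j,
\]
and draw self-links independently as well, so that $\R=\E\A$. Every expected
degree is $n/2$, so $\T^*=2\R/n$. The vectors $\one,\matr{f},\matr{g}$ are
orthogonal, and the nonzero eigenvalues of $\T^*$ are $1$, $\frac14+2\theta$,
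and $-\frac14$. Assumptions~\ref{ass:1}--\ref{ass:3} hold for any choice of
the signs of $\theta$. The value of $\lambda_2(\T^*)$ is $\frac14+2n^{-3}$
when $\theta>0$ and $-\frac14$ when $\theta<0$.

Each linking probability differs by $2n^{-3}$ between the two models. They can
therefore be coupled to produce the same network with probability at least
$1-2/n$. When they do, the common value of $\lambda_2(\T)$ is at distance at
least $1/4$ from one of the two values of $\lambda_2(\T^*)$. The two error
probabilities thus sum to at least $1-2/n$. For each $n$, choose the sign of
$\theta$ that gives the larger one. \qed

\end{document}
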